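\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}

\title{A pigeonhole proof of the speed-accuracy limit in a delayed and quantized model of sensorimotor control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nakahira, Liu, Sejnowski and Doyle model sensorimotor tracking by a scalar integrator with disturbances of size at most one, controlled through a channel of $R$ bits per step and net delay $T$. Their main result is that the worst-case error is at least $\max(0,T)+(2^R-1)^{-1}$. Here we prove this bound with one application of the pigeonhole principle to an explicit finite list of disturbances. The proof covers every integer $T$, positive or negative, and every deterministic controller that sends one of at most $2^R$ symbols per step. It uses no volume estimate, recursion or information theory. A standard rounding controller attains the bound when $2^R$ is an integer. Adding a classical length estimate gives their two-layer bound, under their assumption that each layer handles only its own disturbance. Their mean-square bound is proved separately for the same channel.
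\end{abstract}

\noindent\textbf{Significance Statement.} The theory of diversity-enabled sweet spots rests on a formula that splits the tracking error of a simple model into a delay term and a rate term. The usual volume argument explains this formula for a controller that reacts to disturbances, but does not reach it for one that sees them coming. We show that a single elementary count explains both cases.

\bigskip

A cyclist feels a bump only after hitting it, but sees a bend well before reaching it. Looking ahead removes the error caused by slow nerves. Why can it not also reduce the error caused by their limited signaling rate?

Nakahira \textit{et al.}~\cite{dess}, building on ref.~\cite{hard}, answer with a lower bound on the worst-case error (their Eq.~4). It is the main theorem of their paper, since it turns the speed-accuracy trade-off (SAT) of a nerve into the SAT of a control loop. It also underlies later accounts of layered control~\cite{sarma,matni}. They give a mean-square version (their Eq.~5) and a two-layer version (their Eq.~6) as well.

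The standard approach to such bounds follows the volume of the set of states consistent with the symbols received so far~\cite{tm,nair}. Each disturbance widens this set and each symbol splits it. The widening step needs the next disturbance to be unconstrained by the symbols already received. This fails for a planning layer, whose symbols may describe the trail ahead.

In this study, we fix a finite list of disturbances in advance and count them. With $M$ symbols per step, a block of $n$ steps has $M^n$ possible messages. We exhibit $M^n+1$ blocks whose running sums are pairwise far apart. Two of them must share a message, and a common control action cannot serve both. The count does not depend on the order in which the controller learns the entries of a block, so it treats reaction and planning together.

\section*{Results}

\subsection*{Connecting delay and rate to system error}

\textit{Model.} The error obeys
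\begin{equation}\label{plant}
x(t+1)=x(t)+w(t)+u(t),\qquad x(0)=0,
\end{equation}
where $w$ is the disturbance and $u$ is the control action. Let $R>0$ be real and let $T$ be an integer. A \emph{controller with rate $R$ and net delay $T$} consists of an alphabet of $M\le 2^R$ symbols and arbitrary deterministic maps
\begin{equation}\label{ctrl}
s(k)=E_k\big(w(0{:}k)\big)\in\{1,\dots,M\},\qquad u(t)=D_t\big(s(0{:}t-T)\big).
\end{equation}
Here $w(0{:}k)$ means $w(0),\dots,w(k)$, and a function of an empty list is a constant. Table~\ref{tab} collects the notation.

In the terms of ref.~\cite{dess}, $s(k)$ is the symbol sent at time $k-T_a$, when an advanced warning of $T_a$ steps first reveals $w(k)$. After a signaling delay $T_s$ and an internal delay $T_i$, it takes effect at time $k+T$, where $T=T_s+T_i-T_a$.

Eq.~\ref{ctrl} includes feedback, because the errors and actions observed before $s(k)$ is sent are, by induction, functions of $w(0{:}k)$. Both maps may have unlimited memory and may vary with time. The quantizer can therefore sit at the sensor, in the channel or at the actuator.

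\begin{table}[ht]
\centering
\caption{Notation.}\label{tab}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$M\le 2^R$ & Number of symbols available at each step\\
$d=\max(0,T)$ & Steps by which the control lags the disturbance\\
$p=\max(0,-T)$ & Steps by which the control can anticipate it\\
$W(k)=w(0)+\dots+w(k-1)$ & Running sum of the disturbance\\
\bottomrule
\end{tabular}
\end{table}

\textit{Worst-case SAT.} The main theorem is the following.

\begin{theorem}[Eq.~4 of ref.~\cite{dess}]\label{main}
For every $R>0$ and every integer $T$, every controller of the form in Eq.~\ref{ctrl} satisfies
\begin{equation}\label{bound}
\sup_{\|w\|_\infty\le1}\|x\|_\infty\ \ge\ \max(0,T)+\frac1{2^R-1}.
\end{equation}
If $2^R$ is an integer, some controller attains equality.
\end{theorem}

The idea can be seen with one bit per step and $T=0$. Take the four blocks of length two with entries in $\{-1,\frac13\}$, together with the block $(1,1)$. Their running sums are
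\[
(-1,-2),\quad(-1,-\tfrac23),\quad(\tfrac13,-\tfrac23),\quad(\tfrac13,\tfrac23),\quad(1,2).
\]
Any two differ by at least $\frac43$ in some coordinate. There are five blocks and only four messages, so some error is at least $\frac23$. Longer blocks push this value up to $1$. All proofs are given in full in Materials and Methods.

\subsection*{Planning and reflex layers}

In trail following, the disturbance $w=b+r$ consists of bumps $b$ and trail changes $r$, and the action $u=u_\ell+u_h$ comes from two layers. As in ref.~\cite{dess}, the layers form independent subsystems. Each senses its own disturbance or its own share of the error.

\begin{theorem}[Eq.~6 of ref.~\cite{dess}]\label{layers}
Let $u_\ell$ be produced from $b$ alone by a controller with rate $R_\ell$ and net delay $T_\ell+T_i\ge0$. Let $u_h$ be produced from $r$ alone by a controller with rate $R_h$ and net delay $T_h-T_a\le0$. Then, for $\epsilon>0$,
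\begin{equation}\label{two}
\sup_{\|b\|_\infty\le\epsilon,\ \|r\|_\infty\le1}\|x\|_\infty\ \ge\
\epsilon\Big(T_\ell+T_i+\frac1{2^{R_\ell}-1}\Big)+\frac1{2^{R_h}-1}.
\end{equation}
If $2^{R_\ell}$ and $2^{R_h}$ are integers, some pair of controllers attains equality.
\end{theorem}

\subsection*{Average-case error}

For random disturbances, assume that the maps in Eq.~\ref{ctrl} are measurable, and put
\[
\mathcal E=\liminf_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E[x(t)^2].
\]
This is the steady-state mean squared error whenever the latter exists.

\begin{theorem}[Eq.~5 of ref.~\cite{dess}]\label{avg}
For every such controller, the supremum of $\mathcal E$ over i.i.d.\ disturbances of mean $0$ and variance $1$ is at least $\max(0,T)+(2^{2R}-1)^{-1}$. More precisely:
\begin{itemize}
\item[(i)] if $T\ge0$, standard Gaussian disturbances give $\mathcal E\ge T+(2^{2R}-1)^{-1}$;
\item[(ii)] for every $T$, the supremum over all such laws is infinite.
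\end{itemize}
\end{theorem}

Part (ii) reflects the inability of a fixed finite alphabet to follow rare disturbances of many different sizes. Part (i) is the informative statement.

\section*{Discussion}

\subsection*{Comparisons with previous studies}

\textit{What is simpler.} The simplification we claim is the proof of the lower bound in Theorem~\ref{main}. The shortest earlier argument we know is the volume recursion surveyed in ref.~\cite{nair}. It introduces uncertainty sets, applies the one-dimensional Brunn--Minkowski inequality at each step, and sums the resulting series. For $T\ge0$ that argument is also short, and we reproduce it below because Theorem~\ref{layers} uses it.

However, it proves only part of Theorem~\ref{main}. Applied directly when $T<0$, it loses a factor $M$ for each symbol that arrives early and gives $M^{-p}/(M-1)$. Our proof needs one finite list and one comparison of integers. Early symbols multiply the number of messages by a constant, which does not affect the outcome. We have not consulted the supplementary derivation of ref.~\cite{dess} or the full text of ref.~\cite{hard}, and we make no line-by-line comparison with them.

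\textit{What is borrowed.} The bounds themselves come from refs.~\cite{dess,hard,chen}. Packing Lipschitz functions by prescribing their increments goes back to Kolmogorov and Tikhomirov~\cite{kt}. Counting distinguishable trajectories is also the basis of topological-entropy bounds in control~\cite{savkin}. Our addition is the constant block, which takes the count just past $M^n$ at an arbitrarily small cost in separation and so gives the sharp constant.

Driving two indistinguishable trajectories apart during a delay is a standard device. The optimal controller is first-order sigma-delta quantization~\cite{dd}. The Gaussian rate term is the sequential rate-distortion bound~\cite{tsm}, often derived from the entropy power inequality~\cite{kh}. Our change of variables avoids that inequality and is a scalar counterpart of the log-determinant rearrangement in ref.~\cite{tanaka}.

\subsection*{Assumptions and limitations}

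\textit{Rates that hold only on average.} Eq.~\ref{ctrl} allows at most $R$ bits at every step. Taking $R=\log_2M$ in Theorem~\ref{main} gives the exact optimum for every alphabet size $M\ge2$. One could instead allow any finite alphabet and require only that the number $N(k)$ of strings $s(0{:}k-1)$ that occur be at most $2^{Rk+o(k)}$. Eq.~\ref{bound} then remains true if $2^R$ is an integer or if $T\ge0$ (Materials and Methods).

Under that reading it can fail in the remaining case. Take $R=\frac12$ and $T=-1$, with $\operatorname{sign}0=1$. Let the even symbols be constant, and set
\[
s(2j+1)=\operatorname{sign}\big(x(2j)+w(2j)+w(2j+1)\big),\qquad u(2j)=u(2j+1)=-s(2j+1).
\]
If $|x(2j)|\le2$, the argument of the sign lies in $[-4,4]$, so $|x(2j+2)|\le2$. The error is monotone over these two steps because $|w|\le1$. Hence $\|x\|_\infty\le2<(\sqrt2-1)^{-1}$.

\textit{Interactions between layers.} The independence of the layers cannot be dropped from Theorem~\ref{layers}. Let $R_h=1$ and $u_h(t)=-\frac12\operatorname{sign}r(t)$. A reflex that senses the total error can treat $b+r+u_h$ as one disturbance of size at most $\epsilon+\frac12$. With net delay $1$ and $R_\ell=2$, the controller of Theorem~\ref{main} keeps the error within $\frac43(\epsilon+\frac12)$. This is less than the value $\frac43\epsilon+1$ in Eq.~\ref{two}.

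\section*{Conclusions}

In the integrator model with a fixed alphabet, both terms of the worst-case SAT come from one pair of disturbances that the channel fails to distinguish. The rate term is half the gap that counting forces between them. The delay term is half the further gap that opens before a new symbol can take effect. The two gaps open one after the other, which is why the errors add.

\section*{Materials and Methods}

\subsection*{Proof of Theorem~\ref{main}}

Fix $0<\delta<2/(2^R-1)$, so that $(M-1)\delta<2$. Choose $n$ with $n\big(2-(M-1)\delta\big)\ge\delta$.

\textit{Step 1: the list.} A \emph{block} is either one of the $M^n$ words of length $n$ with entries in the grid
\[
\{-1,\ -1+\delta,\ \dots,\ -1+(M-1)\delta\}\subset[-1,1),
\]
or the word $(1,\dots,1)$. The running sums of any two blocks differ somewhere by at least $\delta$. For two grid words, this happens at the first entry where they disagree. For a grid word and $(1,\dots,1)$, it happens at the end, by the choice of $n$.

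List the $(M^n+1)^m$ disturbances made of $m$ blocks followed by zeros. The running sums of any two differ by at least $\delta$ somewhere in the first block where they disagree.

\textit{Step 2: the pigeonhole.} Choose $m$ with $(M^n+1)^m>M^{mn+p}$; when $T\ge0$, $m=1$ suffices. Then two listed disturbances $w,w'$ produce the same first $mn+p$ symbols. By Step 1, after exchanging them if necessary, there is $k\le mn$ with
\begin{equation}\label{pair}
s(0{:}k-1+p)=s'(0{:}k-1+p),\qquad W(k)-W'(k)\ge\delta .
\end{equation}

\textit{Step 3: the delay.} If $T>0$, reset $w$ to $+1$ and $w'$ to $-1$ from time $k$ on. This preserves Eq.~\ref{pair}, since then $p=0$ and the first $k$ symbols depend only on the first $k$ entries. If $T\le0$, change nothing.

In both cases the actions $u(0{:}k+d-1)$ depend only on symbols up to index $k+d-1-T=k-1+p$. They are therefore the same for the two disturbances, and summing Eq.~\ref{plant} gives
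\[
x(k+d)-x'(k+d)=W(k+d)-W'(k+d)\ge\delta+2d .
\]
One of the two errors has size at least $d+\delta/2$. Letting $\delta$ increase to $2/(2^R-1)$ proves Eq.~\ref{bound}.

\textit{Equality.} Let $M=2^R$ be an integer and put $\rho=1/(M-1)$. Every point of $[-1-\rho,1+\rho]$ is within $\rho$ of one of the $M$ levels $-1,-1+2\rho,\dots,1$. Starting from $e(0)=0$, send the index of a level $q(k)$ nearest to $e(k)+w(k)$, and set $e(k+1)=e(k)+w(k)-q(k)$. By induction, $|e(k)|\le\rho$.

Apply $u(t)=0$ for $t<d$ and $u(t)=-q(t-d)$ for $t\ge d$. Then $|x(t)|\le d$ for $t<d$, and for $t\ge d$,
\[
|x(t)|=|e(t-d)+W(t)-W(t-d)|\le\rho+d .
\]
This completes the proof. \qed

\subsection*{The classical length estimate}

This estimate~\cite{nair} is used only for Theorem~\ref{layers} and for average rates. Consider disturbances with $\|w\|_\infty\le1$. Let $N(k)$ be the number of strings $s(0{:}k-1)$ that occur, with $N(0)=1$. Let $g(k)$ be the supremum of $W(k)-W'(k)$ over pairs that share such a string. Then
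\begin{equation}\label{length}
N(k)\,g(k)\ \ge\ 2\sum_{j<k}N(j).
\end{equation}

To see this, let $A_\sigma$ be the closure of the set of values of $W(k)$ compatible with an occurring string $\sigma$ of length $k$. Since $\sigma$ does not constrain $w(k)$, the sets belonging to its one-symbol extensions cover $A_\sigma+[-1,1]$. That set contains $A_\sigma$ and a unit interval on each side of it.

Hence the sum of the Lebesgue measures of the sets $A_\sigma$ grows by at least $2N(k)$ from step $k$ to step $k+1$. At step $k$ this sum is at most $N(k)g(k)$, which proves Eq.~\ref{length}.

\subsection*{Proof of Theorem~\ref{layers}}

Write $x=x_\ell+x_h$, where $x_\ell$ is driven by $b+u_\ell$ and $x_h$ by $r+u_h$. Put $\tau=T_\ell+T_i$. We must make both errors large at the same time.

For the planning layer, fix $0<\delta<2/(2^{R_h}-1)$ and put any fixed number of zeros in front of every disturbance in Step 1. The symbols indexed by this prefix are common to the whole list, so the count in Step 2 is unchanged. Thus there are arbitrarily large $t$ at which some pair $r,r'$ gives $x_h(t)-x_h'(t)\ge\delta$.

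For the reflex layer, apply Eq.~\ref{length} to $b/\epsilon$. Since $N(j)\ge2^{-R_\ell(k-j)}N(k)$, we have $g(k)\ge2\sum_{i=1}^k2^{-R_\ell i}$ for every $k$. Step 3 then gives, at every $t\ge\tau$,
\[
\sup_{b,b'}\big(x_\ell(t)-x_\ell'(t)\big)\ \ge\ 2\epsilon\Big(\tau+\sum_{i=1}^{t-\tau}2^{-R_\ell i}\Big).
\]

Compare the disturbances $(b,r)$ and $(b',r')$ at one of the times found for the planning layer. The two differences add, so the worst-case error is at least
\[
\epsilon\Big(\tau+\sum_{i=1}^{t-\tau}2^{-R_\ell i}\Big)+\frac\delta2 .
\]
Let $t\to\infty$ along those times, and then let $\delta$ increase to $2/(2^{R_h}-1)$. This gives Eq.~\ref{two}. For equality, use the controller of Theorem~\ref{main} in each layer, scaled by $\epsilon$ in the reflex layer. \qed

\subsection*{Rates that hold only on average}

Assume only $N(k)\le2^{Rk+o(k)}$. If $2^R$ is an integer, build the list of Step 1 with $M=2^R$. For large $m$ we still have $(M^n+1)^m>N(mn+p)$, and the proof is unchanged.

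If $T\ge0$ and $R>0$ is arbitrary, suppose that the worst-case error is $T+c<\infty$. Step 3 gives $g(k)\le2c$. With $S(k)=\sum_{j<k}N(j)$, Eq.~\ref{length} gives $c>0$ and $S(k+1)\ge(1+1/c)S(k)$. Since $S(k)\le2^{Rk+o(k)}$, we obtain $1+1/c\le2^R$, which is Eq.~\ref{bound}.

\subsection*{Proof of Theorem~\ref{avg}}

\textit{(i) Gaussian disturbances.} Let $\theta=2^{-2R}$ and $e(k)=W(k)+\sum_{t<k+T}u(t)$. The sum of actions is a function of $s(0{:}k-1)$, so $e(k)$ is independent of $w(k),w(k+1),\dots$. Therefore
\begin{equation}\label{split}
\mathbb E[x(k+T)^2]=T+\mathbb E[e(k)^2].
\end{equation}

Define $y\in\mathbb R^n$ by $y_k=(1-\theta)e(k)-\theta w(k)$ for $1\le k<n$, and $y_n=(1-\theta)e(n)$. Given $\sigma=s(0{:}n-1)$, these coordinates equal $W(k)-\theta W(k+1)$ and $(1-\theta)W(n)$, up to constants. The maps from $w(0{:}n-1)$ to $W(1{:}n)$ and from $W(1{:}n)$ to $y$ are then triangular, with determinants $1$ and $1-\theta$.

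We use three basic facts about differential entropy $h$, measured in bits~\cite{ct}. Conditioning on a variable with at most $2^{nR}$ values lowers $h$ by an amount between $0$ and $nR$. An invertible affine map adds the logarithm of its absolute determinant. Among vectors with a given value of $\mathbb E|y|^2$, the centered isotropic Gaussian maximizes $h$. Together they give
\[
\frac n2\log_2\frac{2\pi \mathrm e\,\mathbb E|y|^2}{n}\ \ge\ h(y\mid\sigma)\ \ge\ \frac n2\log_2(2\pi \mathrm e)-nR+\log_2(1-\theta).
\]
Since $e(k)$ and $w(k)$ are independent, it follows that
\[
\theta(1-\theta)^{2/n}\ \le\ \frac{\mathbb E|y|^2}{n}\ \le\ \theta^2+\frac{(1-\theta)^2}{n}\sum_{k=1}^n\mathbb E[e(k)^2].
\]
Letting $n\to\infty$ and using Eq.~\ref{split} gives $\mathcal E\ge T+\theta/(1-\theta)=T+(2^{2R}-1)^{-1}$.

\textit{(ii) Arbitrary laws.} Fix $m\ge1$. Let $w(t)$ take each of the $2L$ values $a=\pm4,\pm4^2,\dots,\pm4^L$ with probability $1/(2La^2)$, and otherwise be $0$. This law has mean $0$ and variance $1$, and $\Pr(w(t)=0)\ge1-1/L$.

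Write $x(t+m)-x(t)=Z-V$, where $Z$ is the sum of the $m$ intervening disturbances and $-V$ is the sum of the actions. Condition on $w(0{:}t-1)$, which is independent of $Z$. Then $V$ has at most $M^{m+p}$ possible values, and each is within $|a|/2$ of at most one of the values $a$. For each remaining $a$, the event $Z=a$ forces $|Z-V|\ge|a|/2$ and has probability at least $m(1-1/L)^{m-1}/(2La^2)$. Hence, for large $L$ and all $t$,
\[
2\,\mathbb E[x(t+m)^2]+2\,\mathbb E[x(t)^2]\ \ge\ \mathbb E[(Z-V)^2]\ \ge\ (2L-M^{m+p})\,\frac{m(1-1/L)^{m-1}}{8L}\ \ge\ \frac m8 .
\]
Averaging over $t$ gives $\mathcal E\ge m/32$, and $m$ was arbitrary. \qed

\end{document}
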